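# A Short Proof of Truthfulness for Index Coding with Selfish Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In index coding with selfish clients, a server broadcasts coded data chunks to clients whose valuations and side information are private. The main theorem of Hsu, Hou, and Sprintson gives four conditions under which a joint coding and payment scheme is truthful, assuming that clients report only side information they possess. Their proof treats the two kinds of private information in turn and has seven cases. This paper proves the same theorem with one chain of two inequalities. We also prove directly that their Vickrey–Clarke–Groves (VCG) based mechanism is truthful and optimal within any fixed set of coding matrices, even if clients can claim side information they lack. Finally, we correct the payments for their two greedy coding schemes and prove truthfulness when the clients want distinct chunks, cannot claim chunks they lack, and face a fixed tie-breaking order.

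## I. Introduction

A wireless server can save transmissions by exploiting what its clients have overheard. Suppose that one client wants chunk $d_1$ and holds $d_2$, while another wants $d_2$ and holds $d_1$. Then the single broadcast $d_1+d_2$ serves both. To decide whether this broadcast is worth its cost, the server must learn what each client holds and how much it values the chunk it wants.

Payments can encourage honest answers, but a broadcast is harder to price than an item in an auction. A third client that wants $d_1$ and holds $d_2$ could conceal $d_2$, appear to be unserved, and still decode $d_1$ for free. Hsu, Hou, and Sprintson [1] formulated this problem. They found a sufficient condition for truthfulness that accounts for such clients, and they derived the truthfulness of their mechanisms from it.

### A. Contributions

Our main contribution is a short proof of that sufficient condition [1, Theorem 1], with the same hypotheses and conclusion. The proof in [1, Appendix A] first asks whether free decoding is possible. If it is not, the proof examines three cases for a false valuation and three more for incomplete side information.

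We use one observation instead: *every report that lets a client decode costs at least the threshold for its true side information.* This bounds the utility of all reports at once, and the true report attains the bound. No intermediate, partly true report is needed, and ties need no separate treatment.

We then revisit the mechanisms of [1]. For the VCG-based mechanism over a fixed set of coding matrices [1, Theorem 2], we give a proof that computes no threshold and checks none of the four conditions. It also removes the assumption that reported side information is genuine. For the greedy schemes, we show that the printed payment algorithm can overcharge. We give a replacement that is truthful for distinct demands, genuine reported side information, and fixed tie-breaking.

### B. Related works

Index coding originates with Birk and Kol [2]. The model, the four conditions, and the coding schemes in this paper come from [1], which contains the only earlier proof of Theorem 1 that we know.

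Threshold payments have a longer history in auction design. Lehmann, O'Callaghan, and Shoham [3] gave sufficient conditions for truthfulness with single-minded bidders (see also [4, Lemma 11.9]). They also paired greedy allocation with threshold payments, an approach that Section V follows. Babaioff, Lavi, and Pavlov [5] and Mishra and Roy [6] characterized truthfulness for agents with one private value and a private set of acceptable outcomes. A client is an agent of this kind, since it accepts exactly the coding matrices that it can decode.

Our arguments use two standard ideas. One is the taxation principle, which views an agent as choosing among prices that it cannot influence [4, Chapter 9]. The other is the classical VCG argument [7]–[9]. What we add is the short verification that these ideas cover the client that decodes without being charged. Our proofs invoke no result from the works above.

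## II. System model

We use the model of [1]. All theorem and algorithm numbers from that paper refer to its arXiv version.

### A. Network model

A server holds a set $\mathbf D=\{d_1,\dots,d_m\}$ of data chunks, each an element of a finite field. There are $n$ clients. Client $c_i$ wants a chunk $w_i\in\mathbf D$, which the server knows. Its valuation $v_i\ge0$ and its side information $H_i\subseteq\mathbf D$ are private.

### B. Coding schemes

The server broadcasts linear combinations of the chunks, specified by the rows of a coding matrix $G$. Each of the $\eta(G)$ rows costs one unit. Let $\mathbf 1_i(H,G)$ be $1$ if $w_i$ can be recovered from the broadcast together with side information $H$, and $0$ otherwise. The *social welfare* of $G$ is

$$
\sum_{i=1}^n v_i\,\mathbf 1_i(H_i,G)-\eta(G). \tag{1}
$$

### C. Incentive schemes

Client $c_i$ submits a *report* $(\hat v_i,\hat H_i)$ with $\hat v_i\ge0$ and $\hat H_i\subseteq\mathbf D$. A *mechanism* consists of a coding scheme, which selects $G$ from the reports, and a payment scheme, which selects payments $p_i\ge0$. The utility of $c_i$ is

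$$
u_i=(v_i-p_i)\,\mathbf 1_i(H_i,G). \tag{2}
$$

Note that the utility depends on the true side information, whereas the server sees only the reported one.

### D. Problem formulation

A mechanism is *truthful* if, for every client and all reports of the other clients, the true report $(v_i,H_i)$ maximizes Eq. (2). It is *optimal within* a set $\mathbf G$ of coding matrices if true reports lead to a matrix that maximizes Eq. (1) over $\mathbf G$.

Whenever we discuss a client $c_i$, the other reports are fixed, and we omit them from the notation.

## III. A sufficient condition for truthful mechanisms

This section presents the main theorem. It concerns the following class of coding schemes from [1].

**Definition 1.** A coding scheme is of **threshold type** if, for every client $c_i$, all reports of the other clients, and every $\hat H_i$, there is a threshold $\bar v_i(\hat H_i)$, independent of $\hat v_i$, such that the selected matrix $G$ satisfies

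- $\mathbf 1_i(\hat H_i,G)=1$ whenever $\hat v_i>\bar v_i(\hat H_i)$;
- $\mathbf 1_i(\hat H_i,G)=0$ whenever $\hat v_i<\bar v_i(\hat H_i)$.

**Theorem 1** ([1, Theorem 1]). *Assume that all reports satisfy $\hat H_i\subseteq H_i$. A mechanism is truthful provided that, for every client $c_i$ and all reports of the other clients:*

1. *The coding scheme is of threshold type.*
2. *The payment is $p_i=\bar v_i(\hat H_i)$ if $\mathbf 1_i(\hat H_i,G)=1$, and $p_i=0$ otherwise.*
3. *$\bar v_i(H_i)\le\bar v_i(\hat H_i)$ for every $\hat H_i\subseteq H_i$.*
4. *If some report $(\hat v_i,\hat H_i)$ can lead to a matrix $G$ with $\mathbf 1_i(\hat H_i,G)=0$ and $\mathbf 1_i(H_i,G)=1$, then $\bar v_i(H_i)=0$.*

*Proof.* The proof is in Appendix A. ∎

The idea is to regard $\bar v_i(H_i)$ as a posted price for $w_i$. A client can decode either openly or by using concealed side information. The third condition rules out a discount on the first route, and the fourth rules out a discount on the second. The best a client can do is therefore to buy at the posted price when that is profitable. The first two conditions say that the true report does exactly this.

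## IV. The VCG-based mechanism

This section considers the optimal mechanism of [1]. Fix a nonempty set $\mathbf G$ of coding matrices that does not depend on the reports, for example the set of all coding matrices. Let

$$
W_i(G)=\sum_{j\ne i}\hat v_j\,\mathbf 1_j(\hat H_j,G)-\eta(G).
$$

**VCG-based coding scheme:** With ties broken arbitrarily, select

$$
G^*\in\arg\max_{G\in\mathbf G}\Bigl\{\sum_{j=1}^n\hat v_j\,\mathbf 1_j(\hat H_j,G)-\eta(G)\Bigr\}. \tag{3}
$$

**VCG-based payment scheme:** Charge $p_i=0$ if $\mathbf 1_i(\hat H_i,G^*)=0$. Otherwise, charge $p_i=P_i(G^*)$, where

$$
P_i(G)=\max_{G'\in\mathbf G}W_i(G')-W_i(G). \tag{4}
$$

The maxima exist because the indicators take finitely many patterns and $\eta(G)$ is a non-negative integer.

**Theorem 2.** *The VCG-based mechanism is truthful and optimal within $\mathbf G$, even when each client may report any $\hat H_i\subseteq\mathbf D$.*

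*Proof.* The proof is in Appendix B. ∎

The point is that $P_i(G^*)$ is already zero for a client that appears unserved. Thus every client pays $P_i(G^*)$, including one that decodes secretly, and the usual VCG argument applies.

Restricting the reports to $\hat H_i\subseteq H_i$ gives [1, Theorem 2]. That restriction is enforced in [1] by validating side information with hash values. Theorem 2 shows that this mechanism is truthful without the validation.

## V. Greedy mechanisms for the multiple unicast scenario

This section applies Theorem 1 to the two greedy coding schemes of [1]. Here the clients want distinct chunks, $w_i\notin H_i$, and coding is over $GF(2)$.

### A. Coding schemes

The dependency graph has a vertex $\lambda_i$ for each client and an arc $(\lambda_j,\lambda_i)$ whenever $w_j\in\hat H_i$. To *encode along* a directed cycle $C=(\lambda_{j_1},\dots,\lambda_{j_\ell})$, the server sends

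$$
w_{j_1}+w_{j_2},\quad\dots,\quad w_{j_{\ell-1}}+w_{j_\ell}.
$$

Given these sums, any one of the $\ell$ chunks determines the others. Hence every client on $C$ can decode with its reported side information.

Fix $\alpha\in\{0,1/2\}$, and define vertex costs and cycle scores by

$$
\zeta_j=1-\min\{\hat v_j,1\},\qquad s(C)=\frac{1-\sum_{\lambda_j\in C}\zeta_j}{|C|^\alpha}.
$$

**Greedy coding scheme:** While a cycle of non-negative score remains, encode along one of maximum score and delete its vertices. Then send $w_j$ uncoded for each remaining vertex with $\hat v_j\ge1$.

We break ties by a fixed order on vertex sets that does not depend on the reports. Cycles with the same vertex set serve the same clients, so the choice between them is immaterial. The case $\alpha=0$ is [1, Alg. 2], and $\alpha=1/2$ is its modification in [1, Section V-C]. Their approximation ratios are analyzed in [1, Theorems 3 and 5], and we do not repeat that analysis.

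### B. Payment schemes

The next example shows that the payments in [1, Theorems 4 and 6] need a correction.

**Example 1.** Let $w_1=d_1$, $w_2=d_2$, $H_1=\{d_2\}$, $H_2=\{d_1\}$, and $v_1=v_2=0.6$. Under true reports, the server sends $d_1+d_2$. To charge $c_1$, [1, Alg. 3] sets its cost to $1$, initializes $p_1=1$, and lowers $p_1$ only while a cycle of total cost at most $1$ exists. The only cycle now costs $1.4$, so $p_1=1$ and $u_1=-0.4$. Reporting $\hat v_1=0.1$ instead results in no transmission and $u_1=0$. The modified payment algorithm in [1, Theorem 6] has the same stopping rule and fails on the same instance.

To obtain the correct threshold for $c_i$, run the greedy scheme with $\lambda_i$ deleted. Suppose that this *reference run* selects $C_1,\dots,C_K$. Put $s_k=s(C_k)$ for $k\le K$, and put $s_{K+1}=0$. For $1\le k\le K+1$, let $\mathbf C_k$ be the set of cycles of the full graph that contain $\lambda_i$ and are vertex-disjoint from $C_1,\dots,C_{k-1}$. Define

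$$
b_k(C)=|C|^\alpha s_k+\sum_{\lambda_j\in C,\ j\ne i}\zeta_j,\qquad
\bar v_i(\hat H_i)=\min\Bigl\{1,\ \min_{1\le k\le K+1}\ \min_{C\in\mathbf C_k}b_k(C)\Bigr\}, \tag{5}
$$

where an empty minimum is $+\infty$.

**Greedy payment scheme:** Charge $\bar v_i(\hat H_i)$ if $\mathbf 1_i(\hat H_i,G)=1$, and zero otherwise.

In Example 1, we have $K=0$, and the payment becomes $0.4$.

**Theorem 3.** *In the multiple unicast scenario, assume that all reports satisfy $\hat H_i\subseteq H_i$. For $\alpha\in\{0,1/2\}$, the greedy coding scheme with fixed tie-breaking and the payments from Eq. (5) form a truthful mechanism.*

*Proof.* The proof is in Appendix C. ∎

## VI. Concluding remarks

This paper reduced the truthfulness theorem of [1] to a lower bound on the price of decoding. We close with two remarks on the scope of the arguments.

- The proofs of Theorems 1 and 2 never use linearity. They apply unchanged to nonlinear codes and to restricted decoders, such as instant decoders.
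- Under Eq. (2), a client that claims chunks it lacks and then fails to decode loses nothing. Theorem 2 also holds if the server collects that client's payment anyway, since this lowers the utility of false reports only.

## Appendix A: Proof of Theorem 1

Fix $c_i$ and the other reports, and let $\tau=\bar v_i(H_i)$. Consider any report $(\hat v_i,\hat H_i)$, with resulting matrix $G$ and payment $p_i$.

If $\mathbf 1_i(H_i,G)=1$, then $p_i\ge\tau$. Indeed, either $\mathbf 1_i(\hat H_i,G)=1$, and $p_i=\bar v_i(\hat H_i)\ge\tau$ by conditions 2 and 3, or $\mathbf 1_i(\hat H_i,G)=0$, and $p_i=0=\tau$ by conditions 2 and 4. Therefore,

$$
u_i=(v_i-p_i)\,\mathbf 1_i(H_i,G)\overset{(a)}{\le}(v_i-\tau)\,\mathbf 1_i(H_i,G)\overset{(b)}{\le}\max\{v_i-\tau,0\}.
$$

The last expression does not depend on the report of $c_i$. For the true report, (a) is an equality by condition 2, and (b) is an equality by condition 1. Hence the true report maximizes $u_i$. ∎

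## Appendix B: Proof of Theorem 2

Fix $c_i$ and the other reports. The function $P_i$ in Eq. (4) does not depend on the report of $c_i$, and its minimum over $\mathbf G$ is zero. Subtracting the constant $\max_{G'}W_i(G')$ from the objective in Eq. (3) shows that $G^*$ maximizes

$$
\hat v_i\,\mathbf 1_i(\hat H_i,G)-P_i(G). \tag{6}
$$

This maximum is non-negative, because $P_i$ vanishes somewhere on $\mathbf G$. Thus $\mathbf 1_i(\hat H_i,G^*)=0$ forces $P_i(G^*)=0$, and so $p_i=P_i(G^*)$ for every report. Therefore,

$$
u_i\overset{(a)}{\le}\max\bigl\{0,\ v_i\,\mathbf 1_i(H_i,G^*)-P_i(G^*)\bigr\}
\overset{(b)}{\le}\max_{G\in\mathbf G}\bigl\{v_i\,\mathbf 1_i(H_i,G)-P_i(G)\bigr\},
$$

where (a) holds because $u_i$ equals one of the two terms, and (b) holds because the last maximum is non-negative and $G^*\in\mathbf G$.

Under the true report, the client pays nothing unless it decodes, so $u_i=v_i\,\mathbf 1_i(H_i,G^*)-P_i(G^*)$. This equals the last maximum, since $G^*$ maximizes Eq. (6). Hence the mechanism is truthful. When all reports are true, Eq. (3) maximizes the social welfare over $\mathbf G$. ∎

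## Appendix C: Proof of Theorem 3

Fix $c_i$ and the other reports. Call $c_i$ *served* if $\lambda_i$ lies on a selected cycle or $w_i$ is sent uncoded. A served client decodes with $\hat H_i$. An unserved client cannot decode even with $H_i$, because $w_i$ is in neither $H_i$ nor any transmission. We now check the conditions of Theorem 1.

1. *Eq. (5) gives a threshold.* For $C\in\mathbf C_k$, the definitions give

   $$
   |C|^\alpha\bigl(s(C)-s_k\bigr)=\min\{\hat v_i,1\}-b_k(C). \tag{7}
   $$

   Because the tie-breaking order is fixed, the actual run deletes the same vertex sets as the reference run until it selects a cycle through $\lambda_i$.

   Suppose that $c_i$ is served. Then either $\hat v_i\ge1$, or some round $k\le K+1$ selects a cycle $C\in\mathbf C_k$, which must satisfy $s(C)\ge s_k$. By Eqs. (5) and (7), $\hat v_i\ge\bar v_i(\hat H_i)$.

   Suppose that $c_i$ is unserved. Then $\hat v_i<1$, and the run deletes $C_1,\dots,C_K$ and stops. Hence $s(C)\le s_k$ for all $k\le K+1$ and $C\in\mathbf C_k$. By Eqs. (5) and (7), $\hat v_i\le\bar v_i(\hat H_i)$.

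2. *The payments have the required form.* This holds by definition.

3. *More side information cannot raise the threshold.* Enlarging $\hat H_i$ only adds arcs entering $\lambda_i$. The reference run and the functions $b_k$ are unchanged, while the sets $\mathbf C_k$ can only grow. Hence the minimum in Eq. (5) cannot increase.

4. *Concealed decoding does not occur.* If $\mathbf 1_i(\hat H_i,G)=0$, then $c_i$ is unserved, so $\mathbf 1_i(H_i,G)=0$. ∎
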